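\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\bx}{\hfill$\Box$\medskip}

\title{Hypoelliptic diffusions with hidden smooth coordinates:\\ estimation rates from a moment Lyapunov index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all coordinates of a hypoelliptic diffusion are observed at $n$ times with step $\Delta$, the drift parameters of the smooth coordinates can be estimated at rate $\sqrt{n/\Delta}$ rather than the usual $\sqrt{n\Delta}$. We determine how much of this gain remains when only the rough coordinates are observed. We treat dissipative systems of any dimension with additive noise and additively separated drifts, under non-degeneracy conditions and with the remaining coefficients known. The answer depends on the order $\kappa$ at which the moments of the linearized hidden flow cease to decay. If $0<\kappa<2$, $n\Delta\to\infty$ and $\Delta$ is at most a negative power of $n\Delta$, the local minimax rate is $\min\{(n\Delta)^{1/\kappa},\sqrt{n\Delta^{\kappa-1}}\}$ up to logarithmic factors. For a continuous record of length $T$ it is exactly $T^{1/\kappa}$, and local asymptotic normality fails. We verify the conditions, with $0<\kappa<4/3$, for the FitzHugh--Nagumo model at the parameter values of Ditlevsen and Samson and for weakly coupled networks of such neurons.
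\end{abstract}

\section{Introduction}

In many models from neuroscience and mechanics the noise acts on some coordinates only, and only some coordinates can be measured. We consider hypoelliptic systems of the form
\begin{equation}\label{model}
\left\{\begin{array}{lcl}
dV_t&=&a(V_t,U_t;\psi)\,dt,\qquad a(v,u;\psi)=f(v;\psi)+h(\psi)u,\\[1mm]
dU_t&=&\big(g(V_t)+A(U_t)\big)\,dt+dB_t,
\end{array}\right.
\end{equation}
with \emph{smooth} coordinates $V_t\in\R^m$, \emph{rough} coordinates $U_t\in\R^p$ and an unknown parameter $\psi\in\R^d$. The FitzHugh--Nagumo (FHN) neuron is the leading example. Observations are made at $n$ times with step $\Delta$, and $T=n\Delta$.

Ditlevsen and Samson (2019) discovered that from observations of both $V$ and $U$, the parameter $\psi$ can be estimated at rate $\sqrt{n/\Delta}$. Drift parameters of ergodic diffusions normally have rate $\sqrt T$. The complete observation case has since been developed by Melnykova (2020), Gloter and Yoshida (2021) and Iguchi et al.\ (2025), among others. For partial observations Ditlevsen and Samson gave an algorithm, but no rate.

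The existing theory for partial observations mainly treats an observed smooth coordinate, whose increments reveal the rough one (Gloter and Gobet, 2008; Samson and Thieullen, 2012; Fukasawa and Ogihara, 2024), or linear systems (Kutoyants, 2004; Gaudlitz and G\"okalp, 2026). Where these works estimate drift parameters from a long record, the rate is $\sqrt T$. Faster rates are known when the drift has a cusp or a jump (Dachian and Kutoyants, 2003; Kutoyants, 2004).

Here we study the complementary scheme, in which $U$ is observed and $V$ is hidden. The fast rate comes from the small conditional variance of the increments of $V$. With these increments gone and all coefficients smooth, one might expect to be back at $\sqrt T$. This is false, already for the FHN model. Let $J_t$ be the derivative of $V_t$ with respect to $V_0$ when the path of $U$ is held fixed. Let $\kappa$ be the order $q$ at which $\E\|J_t\|^q$ ceases to decay. Under the conditions of Section~\ref{sec:models}, if $0<\kappa<2$ and $\Delta$ is at most a negative power of $T$, we prove that the local minimax rate is
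\begin{equation}\label{rate}
r_n=\min\Big\{(n\Delta)^{1/\kappa},\ \sqrt{n\Delta^{\kappa-1}}\Big\}
\end{equation}
up to powers of $\log T$. This expression tends to $\sqrt{n\Delta}$ as $\kappa\to2$ and to $\sqrt{n/\Delta}$ as $\kappa\to0$. The two known drift rates are thus the end points of one scale, and the dynamics decide where a model lies on it.

The following heuristic explains \eqref{rate}. A change of size $\eta$ in $\psi$ displaces $V$ by order $\eta$. The displacement usually stays small, but with frequency $R^{-\kappa}$ it is amplified by a factor $R$, and it then carries information $\eta^2R^2$. For $\kappa<2$ the largest amplifications dominate. Two effects limit their use. The displacement saturates at $R=1/\eta$. Moreover, the unobserved fluctuations of $U$ between sampling times displace $V$ by order $\Delta$ and are amplified too, so the data lose track of $V$ at $R=1/\Delta$. The total information is $T\eta^2(\eta\vee\Delta)^{\kappa-2}$, which equals one at $\eta=1/r_n$.

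Several ingredients come from earlier work. Power tails produced by random amplification go back to Kesten (1973), and appear in the study of synchronization in Pikovsky and Grassberger (1991). Moment Lyapunov exponents are treated by Arnold (1984). Our Lyapunov functions adapt those of Baxendale and Stroock (1988), with eigenfunctions of the kind studied by Guivarc'h and Le Page (2016). In time series whose hidden state is a function of the past data, moment conditions that exclude this regime are used to obtain asymptotic normality (Straumann and Mikosch, 2006; Wintenberger, 2013).

With discrete observations of \eqref{model}, the hidden state is not a function of the data, and this is the main difficulty. To bound the information from above, we switch between two representations of the score according to the future amplification. The switch is related to the localization of Fourni\'e et al.\ (1999), and uses couplings in the spirit of Guillin and Wang (2012). To bound the information from below, we construct rare patterns in the data on which the continuous-time log-likelihood ratio is large and has a fixed sign.

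Section~\ref{sec:models} gives the conditions and two examples. Section~\ref{sec:cont} treats continuous observations. This prepares for the main result on discrete observations in Section~\ref{sec:disc}. All proofs are in the Supplementary material.

\section{Models}\label{sec:models}

Let $X=(V,U)$ solve \eqref{model} from a known point $x_0$, where $B$ is a $p$-dimensional Brownian motion with filtration $(\F_t)$. The functions $f,h,g,A$ are known. A known constant invertible diffusion matrix is covered by a linear change of $U$. The results are local: $\psi$ ranges over a sufficiently small closed ball $\Psi$ around a point $\psi_0$. The ball does not depend on $n$ or $T$.

\subsection{Likelihood and objectives}

Let $\psi$ be the true value and let $\psi'=\psi+\eta\theta$, with $\eta>0$ and $|\theta|=1$. Let $V'$ solve $\dot V'=a(V',U;\psi')$ with $V'_0=V_0$. By Girsanov's theorem the laws $\PP^T_{\psi'}$ and $\PP^T_\psi$ of $(U_t)_{t\le T}$ are equivalent, with likelihood ratio
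\begin{equation}\label{Z}
Z_T=\exp\Big(\int_0^T\big(g(V'_t)-g(V_t)\big)^\top dB_t-\frac{Q_T}2\Big),\qquad Q_T=\int_0^T|g(V'_t)-g(V_t)|^2dt .
\end{equation}
We write $\PP^{n,\Delta}_\psi$ for the law of $(U_{i\Delta})_{1\le i\le n}$. Its density is an integral over the paths of $U$ between the sampling times. The same estimator is used for both schemes.

\begin{definition}
Let $p_\psi$ be the exact likelihood of the observations. The estimator is
\[
\hat\psi=\int_\Psi\psi\,p_\psi^{1/2}\,d\psi\Big/\int_\Psi p_\psi^{1/2}\,d\psi .
\]
\end{definition}
This is the mean of the half-power posterior of Walker and Hjort (2001). It requires no knowledge of $\kappa$.

\subsection{Notation}

We write $b$ for the full drift, $f'=\partial_vf$, $g'=\partial_vg$, $h^+=h^\top(hh^\top)^{-1}$, and $\partial_\theta$ for the derivative in $\psi$ in direction $\theta$. The Kullback--Leibler divergence is $\KL$, the Hellinger affinity is $\Aff(P,P')=\int\sqrt{dP\,dP'}$, and $d_{TV}$ is the total variation distance. Positive constants $c,C$ may change from line to line and are uniform over $\Psi$. The law of $X$ under $\psi$, started at $x$, is $\PP_x$.

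\subsection{Hypoellipticity and further conditions}

The first two conditions are assumed uniformly for $\psi$ near $\psi_0$, and the others at $\psi_0$.
\begin{itemize}
\item[\textbf{(C1)}] The functions $f,h,g,A$ are smooth, with derivatives of polynomial growth. The matrix $h$ has rank $m$, and $|g(v)-g(\tilde v)|\ge c|v-\tilde v|$.
\item[\textbf{(C2)}] There are $\mu>0$ and a positive definite quadratic form $H$ on $\R^{m+p}$ such that
\[
e^\top f'(v)e\le\mu|e|^2,\qquad v^\top f(v)\le C-c|v|^3,\qquad b^\top\nabla H\le C-cH .
\]
\item[\textbf{(C3)}] For some $u_*$, the equation $\dot v=a(v,u_*)$ has a globally attracting equilibrium $v_*$, and the eigenvalues of $f'(v_*)$ have negative real parts.
\item[\textbf{(C4)}] For a smooth path $v$ on $[0,1]$, let $G[v]$ be the value at time 1 of the solution of $\dot G=f'(v_t)G$, $G_0=I$. For every $e\ne0$, the vectors $G[v]e$ span $\R^m$.
\item[\textbf{(C5)}] There are no $\theta\neq0$, matrix $P$ and vector $z$ with $\partial_\theta a(v,u)=Pa(v,u)-f'(v)(Pv+z)$ for all $(v,u)$.
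\end{itemize}
The rank condition gives the parabolic H\"ormander condition. The condition on $g$ makes $V$ visible in the drift of $U$. By (C3), some constant input synchronizes the hidden coordinates. Condition (C4) is automatic if $m=1$. Condition (C5) excludes parameter changes that are, to first order, affine changes of the variable $v$.

\subsection{Moments of the linearized flow}

Let $J_{s,t}$ solve $\partial_tJ_{s,t}=f'(V_t)J_{s,t}$ with $J_{s,s}=I$, and let $J_t=J_{0,t}$. The \emph{moment Lyapunov index} is
\begin{equation}\label{kappa}
\kappa(\psi)=\sup\Big\{q\in(0,2]:\ \sum_{k\ge0}\E_{x_0}\|J_k\|^q<\infty\Big\},\qquad\sup\emptyset=0 .
\end{equation}
It is positive if the Lyapunov exponent $\lambda=\lim t^{-1}\log\|J_t\|$ of the stationary process is negative (Lemma~\ref{lem:lambda}). For $m=1$, $\lambda$ is the stationary mean of $f'(V)$. We write $\kappa$ for $\kappa(\psi)$.

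\subsection{Two examples}

The FHN model is
\begin{equation}\label{fhn}
dV_t=\frac1\varepsilon(V_t-V_t^3-U_t+s)\,dt,\qquad dU_t=(\gamma V_t-U_t+\alpha)\,dt+\sigma\,dB_t ,
\end{equation}
with membrane potential $V$ and recovery variable $U$. We take $\psi=(\varepsilon,s)$ and the values used by Ditlevsen and Samson (2019): $\psi_0=(0.1,0)$, $\gamma=1.5$, $\alpha=0.8$ and $\sigma=0.3$.

The second example places $m$ such neurons, with independent noises, on a connected graph. The known gap-junction term $\delta\varepsilon^{-1}\sum_{j\sim i}(V^j-V^i)$ is added to the drift of $V^i$.

\begin{prop}\label{prop:ex}
The FHN model satisfies (C1)--(C5) and $0<\kappa(\psi_0)<4/3$. So does the network, for all sufficiently small $\delta>0$.
\end{prop}

\section{Continuous observations}\label{sec:cont}

\begin{prop}\label{prop:cont}
Assume (C1)--(C5) and $0<\kappa(\psi_0)<2$. For $\Psi$ small enough, all $\psi,\psi'\in\Psi$ and $T\ge1$,
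\begin{equation}\label{info}
\KL(\PP^T_\psi\,|\,\PP^T_{\psi'})\le CT\eta^\kappa,\qquad \Aff(\PP^T_\psi,\PP^T_{\psi'})\le Ce^{-cT\eta^\kappa}.
\end{equation}
If instead the series in \eqref{kappa} converges for $q=2$ at $\psi_0$, the first bound holds with $\eta^2$ in place of $\eta^\kappa$.
\end{prop}

In the last case no estimator improves on $\sqrt T$ in the minimax sense, so the threshold 2 cannot be raised.

\begin{theorem}\label{th:cont}
Assume (C1)--(C5) and $0<\kappa(\psi_0)<2$, let $\Psi$ be small enough, and let $(U_t)_{t\le T}$ be observed.
\begin{itemize}
\item[(a)] Under $\PP_\psi^T$, the variables $T^{1/\kappa}(\hat\psi-\psi)$ are tight, uniformly in $\psi\in\Psi$ and $T\ge1$.
\item[(b)] For every interior $\psi$, every estimator $\tilde\psi$ and all large $T$, with $\eta_T=cT^{-1/\kappa}$,
\[
\sup_{|\psi'-\psi|\le2\eta_T}\PP^T_{\psi'}\big(|\tilde\psi-\psi'|\ge\eta_T\big)\ge1/4 .
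\]
\item[(c)] Local asymptotic normality with positive information fails at every interior point, in every direction and for every normalization.
\end{itemize}
\end{theorem}

The theorem also applies when the record consists of the additional smooth coordinate $\int_0^tU_s\,ds$, since its path determines $U$.

\section{Discrete observations}\label{sec:disc}

Assume (C1)--(C5) and $0<\kappa(\psi_0)<2$ throughout this section. The first result shows that sampling limits the information.

\begin{prop}\label{prop:tv}
For $\Psi$ and $\Delta$ small enough, $\eta\le\Delta$ and $T\ge1$,
\[
d_{TV}\big(\PP^{n,\Delta}_\psi,\PP^{n,\Delta}_{\psi'}\big)^2\le T\eta^2\Delta^{\kappa-2}\big(\log(1/\Delta)\big)^C .
\]
\end{prop}

The second shows that this amount of information is present in short blocks of data.

\begin{prop}\label{prop:block}
Fix $k_1\ge1$ and let $\Psi$ be small enough. Suppose $\eta\le\Delta\le\eta^{1/k_1}$. There is an event, depending only on the $U_{i\Delta}$ with $i\Delta\le C\log(1/\eta)$, whose probabilities $\pi$ and $\pi'$ under the stationary processes with parameters $\psi$ and $\psi'$ satisfy
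\[
(\sqrt{\pi'}-\sqrt\pi)^2\ge\eta^2\Delta^{\kappa-2}\big(\log(1/\eta)\big)^{-C}.
\]
\end{prop}

\begin{theorem}\label{th:disc}
Assume (C1)--(C5) and $0<\kappa(\psi_0)<2$. Fix $k_0>0$ and let $\Psi$ be small enough. Suppose $T=n\Delta\to\infty$ and $T\le\Delta^{-k_0}$. Let $r_n(\psi)$ be given by \eqref{rate}. There is a constant $C$ such that the following hold.
\begin{itemize}
\item[(a)] $\displaystyle\sup_{\psi\in\Psi}\PP^{n,\Delta}_\psi\big(r_n(\psi)|\hat\psi-\psi|>(\log T)^C\big)\to0$.
\item[(b)] For every interior $\psi$, every estimator $\tilde\psi$ and all large $n$, with $\eta_n=r_n(\psi)^{-1}(\log T)^{-C}$,
\[
\sup_{|\psi'-\psi|\le2\eta_n}\PP^{n,\Delta}_{\psi'}\big(|\tilde\psi-\psi'|\ge\eta_n\big)\ge1/4 .
\]
\end{itemize}
\end{theorem}

The design condition holds whenever $n\Delta^k\to0$ for some $k$. The two terms in \eqref{rate} cross at $n\Delta^{1+\kappa}=1$. For finer sampling the continuous-time rate is attained up to logarithms. For coarser sampling, decreasing $\Delta$ at a given $T$ improves the rate of a drift parameter, although the coordinate it governs is never observed. In both examples, Proposition~\ref{prop:ex} gives at $\psi_0$
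\[
\hat\psi-\psi_0=o_P\big((n\Delta)^{-3/4}+n^{-1/2}\Delta^{-1/6}\big).
\]
We do not determine the logarithmic factors or the limit distributions, and the boundary values of $\kappa$ are not covered.

\section{Supplementary material: technical lemmas}

The ball $\Psi$ is shrunk finitely many times, which does not affect constants already chosen. In particular $\eta$ is as small as needed. We write $w(x)$ for any function $C(1+|x|)^C$. By (C2), $\|J_{s,t}\|\le e^{\mu(t-s)}$, and every solution of $\dot v=a(v,u_t)$ satisfies
\begin{equation}\label{down}
|v_t|\le C\Big(1+\sup_{[(t-1)_+,t]}|u|\Big)+|v_0|\,\mathbf 1_{t<1}.
\end{equation}
Let $S$ solve $\dot S=f'(V)S+\partial_\theta a(X)$, with $S_0=0$ unless stated otherwise. Define
\[
s_k=\int_{k-1}^kJ_{t,k}\,\partial_\theta a(X_t)\,dt,\qquad \Sigma_t=\int_0^t\big(g'(V_r)S_r\big)^\top dB_r .
\]
Then $S_{k+1}=J_{k,k+1}S_k+s_{k+1}$, and $\Sigma$ is the score for continuous observations.

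We often use the following \emph{support argument}. Every piecewise $C^1$ path $v$ is produced by the input $u=h^+(\dot v-f(v))$. Solutions depend continuously in $L^1$ on bounded inputs, so jumps of the input can be smoothed and its end values prescribed. By Girsanov's theorem, $U$ stays in a tube around a continuous input with positive probability, locally uniformly in $(x,\psi)$. Hence an open condition that can be met by some input from each point of a compact set is met within bounded time with probability at least $c$.

\subsection{Ergodicity and synchronization}

Let $\Pt_t$ be the semigroup of $X$. Let $K$ be a large closed ball centred at $0$, containing $x_0$ and all points within distance 2 of $(v_*,u_*)$. Let $\tau_0=0$, and let $\tau=\tau_1<\tau_2<\cdots$ be the positive integers $k$ with $X_k\in K$. We call $[\tau_j,\tau_{j+1}]$ a cycle. We write $\xi$ for any variable $e^{(\mu+1)\tau}\sup_{t\le\tau}w(X_t)$, and $\xi_j$ for its analogue on the $j$th cycle.

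\begin{lemma}\label{lem:erg}
Assume (C1) and (C2). Let $W=e^{cH}$ with $c$ small, and $\|\phi\|_W=\sup|\phi|/W$.
\begin{itemize}
\item[(a)] Given $x,\tilde x$, there is under $\PP_x$ a process $\tilde X$ on $[0,1]$ with $\tilde X_0=\tilde x$, $\tilde X_1=X_1$, $|\tilde V-V|\le w|x-\tilde x|$ and $\KL(\mathrm{law}(\tilde X)\,|\,\PP_{\tilde x})\le w|x-\tilde x|^2$. Here $w=w(|x|+|\tilde x|)$.
\item[(b)] For $i\le4$ and $N\ge1$, $\Pt_tW^i\le W^i+C$ and $\PP_x(\sup_{t\le N}|X_t|>r)\le CNW(x)e^{-cr^2}$. There is a unique invariant law $\nu_\psi$, with $\nu_\psi(W^4)\le C$ and $\|\Pt_t\phi-\nu_\psi(\phi)\|_W\le Ce^{-ct}\|\phi\|_W$.
\item[(c)] If $K$ is large enough, then $\E_x\xi^8\le w(x)$. In particular $\PP_x(\tau_j>t)\le w(x)C^je^{-t}$. Also $\PP_x(X_k\in K)\ge3/4$ for $x\in K$ and large $k$.
\item[(d)] For bounded $\phi$, $|\nu_{\psi'}(\Pt_1\phi)-\nu_\psi(\Pt_1\phi)|\le C\eta\|\phi\|_W$.
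\end{itemize}
\end{lemma}

\pf (a) Let $z$ be the cubic polynomial with $z_0=\tilde v-v$, $\dot z_0=a(\tilde x)-a(x)$ and $z_1=\dot z_1=0$. Set
\[
\tilde V=V+z,\qquad \tilde U=U+h^+\big(\dot z+f(V)-f(\tilde V)\big)+(1-t)(I-h^+h)(\tilde u-u).
\]
The end points are as required. The process solves \eqref{model} with $B$ replaced by $B+\int\omega\,dt$, where $\omega$ is adapted and $|\omega_t|\le w\,w(X_t)|x-\tilde x|$. The divergence is at most $\frac12\E\int_0^1|\omega|^2dt$.

(b) Let $\mathcal L$ be the generator. We have $\mathcal LH\le C-cH$ and $|\nabla H|^2\le CH$, so $\mathcal LW^i\le C-W^i$ for $i\le4$. This gives the moment and maximal bounds. By (a), $d_{TV}(\Pt_1(x,\cdot),\Pt_1(\tilde x,\cdot))\le1-c$ on each bounded set. Harris' theorem (Hairer, 2010) states that such drift and overlap conditions imply the last assertion, with constants depending only on those in the conditions.

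(c) For every $i$ we have $\mathcal L(1+H)^i\le C_i-ci(1+H)^i$, with $c$ independent of $i$. Taking $i$ and then $K$ large gives $\E_xe^{16(\mu+1)\tau}\le w(x)$. All moments of $\sup_{t\le\tau}|X_t|$ are then polynomially bounded in $x$, and Cauchy--Schwarz gives the bound on $\xi$. The last claim is Markov's inequality.

(d) By H\"ormander's theorem, $\Pt_t\phi(x)$ is a smooth solution of the backward equation for $t>0$. Part (a) and the inequality $|P\phi-P'\phi|^2\le2\KL(P|P')(P\phi^2+P'\phi^2)$ give $|\nabla\Pt_1\phi|\le wW\|\phi\|_W$. By (b), $|\nabla\Pt_{t+1}\phi|\le e^{-ct}wW\|\phi\|_W$. Apply It\^o's formula to $\Pt_{N+1-t}\phi$ along the stationary process with parameter $\psi'$. This gives
\[
\nu_{\psi'}(\Pt_1\phi)-\nu_{\psi'}(\Pt_{N+1}\phi)=\int_0^N\nu_{\psi'}\Big(\big(a(\cdot;\psi')-a(\cdot;\psi)\big)^\top\nabla_v\Pt_{t+1}\phi\Big)dt .
\]
Let $N\to\infty$. \bx

\begin{lemma}\label{lem:sync}
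There is $\delta_*\in(0,1)$ with the following property for large $N$. Let two inputs $u,\tilde u$ stay within $\delta_*$ of $u_*$ on $[2,N]$. Then the corresponding solutions, with parameters $\psi,\tilde\psi\in\Psi$ and arbitrary initial values, satisfy
\[
|v_N-v_*|\le1,\qquad |v_N-\tilde v_N|\le C\Big(e^{-cN}+|\psi-\tilde\psi|+\sup_{[2,N]}|u-\tilde u|\Big).
\]
For $x\in K$, the event $\{|U-u_*|\le\delta_*/2\text{ on }[1,N]\}$ has probability at least $c^N$.
\end{lemma}

\pf By \eqref{down} both solutions are bounded at time 3. By (C3) and continuity they enter a small neighbourhood of $v_*$ within bounded time. We may take this to be an invariant ball for a quadratic norm in which the flow contracts. The two bounds follow. For the last claim, apply the support argument on each unit interval, requiring $|U_k-u_*|\le\delta_*/4$ at integer times. \bx

\subsection{The index $\kappa$}

Put $M_j(q)=\sup_{x\in K}\E_x\|J_{\tau_j}\|^q$. This sequence is submultiplicative, so $\varrho(q)=\lim M_j(q)^{1/j}$ exists. The function $\log\varrho$ is convex and vanishes at 0. Since $X_k$ has a density, $X_k\notin\partial K$ almost surely. Together with uniform integrability, this makes $M_j$ continuous in $(q,\psi)$. Summing over cycles gives
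\begin{equation}\label{series}
\sum_k\E_{x_0}\|J_k\|^q\asymp\sum_j\E_{x_0}\|J_{\tau_j}\|^q .
\end{equation}

\begin{lemma}\label{lem:lambda}
Assume (C1) and (C2). If $\lambda<0$ at $\psi_0$, then $\kappa>0$ near $\psi_0$.
\end{lemma}

\pf By Lemma~\ref{lem:erg}(b) and $\|J_k\|\le e^{\mu k}$, we have $\sup_{x\in K}\PP_x(\sup_{t\ge j}\|J_t\|>e^{j\lambda/2})\to0$. Also $M_j(2/j)\le M_j(2)^{1/j}\le C$. Hence $M_j(1/j)\le e^{\lambda/2}+o(1)<1$ for some $j$. This inequality persists near $\psi_0$, and \eqref{series} then converges for $q=1/j$. \bx

From now on $\kappa(\psi_0)>0$ and $\beta=\kappa(\psi_0)/4$.

\begin{lemma}\label{lem:eigen}
For $q\in[\beta,2]$ there is a function $\phi_q$ on $K\times\R^m$ with $\phi_q(x,e)\asymp|e|^q$,
\begin{equation}\label{eigen}
\E_x\phi_q(X_\tau,J_\tau e)=\varrho(q)\phi_q(x,e),\qquad|\phi_q(x,e)-\phi_q(x,\tilde e)|\le C|e-\tilde e|^\beta(|e|+|\tilde e|)^{q-\beta}.
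\end{equation}
The number $\varrho(q)$ is continuous in $(q,\psi)$, and the series in \eqref{kappa} converges if and only if $\varrho(q)<1$. If $\kappa(\psi_0)<2$, then $\kappa$ is continuous on $\Psi$, $\varrho(q)-1$ has the sign of $q-\kappa$, and
\begin{equation}\label{Jmom}
\E_x\|J_k\|^\kappa\le(k+1)w(x),\qquad \E_x\|J_k\|^{\kappa/4}\le w(x)e^{-ck}.
\end{equation}
\end{lemma}

\pf Let $F_j(x,e)=\E_x|J_{\tau_j}e|^q$. For $x\in K$ and $|e|=1$ we have $c\le F_1\le C$, so $M_{j+1}\asymp M_j$. The functions $F_j/M_j$ satisfy the H\"older bound in \eqref{eigen}.

They are also equicontinuous in $x\in K$. Indeed, $F_j(x,e)=\E_x\tilde F(X_1,J_1e)$, where $\tilde F(y,\cdot)$ equals $F_{j-1}(y,\cdot)$ for $y\in K$ and $F_j(y,\cdot)$ otherwise. On bounded sets, $\tilde F(y,\cdot)$ has size and H\"older constant at most $w(y)M_j$. In Lemma~\ref{lem:erg}(a), the law of $\tilde X$ is within $C|x-\tilde x|$ of $\PP_{\tilde x}$ in total variation. Its end point is $X_1$, and its Jacobian differs from $J_1$ by at most $|x-\tilde x|\sup_{t\le1}w(X_t)$. Equicontinuity follows.

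We can therefore choose $x_j\in K$, at distance at least $c$ from $\partial K$, and a unit vector $e_j$ with $F_j(x_j,e_j)\ge cM_j$. By (C4) and compactness, there are finitely many matrices $G_i=G[v^i]$ such that, for every unit $e$, the vector $e_j$ is a combination of the $G_ie$ with bounded coefficients. Thus $\max_iF_j(x_j,G_ie)\ge cM_j$. Modifying $v^i$ on short intervals at both ends, we can join any $x\in K$ to $x_j$ while changing $G_i$ arbitrarily little. The support argument and equicontinuity now give
\[
F_{j+1}(x,e)\ge cM_j\ge cM_{j+1}\qquad(x\in K,\ |e|=1).
\]
By the Markov property $cM_jM_k\le M_{j+k}\le M_jM_k$. Hence $M_j\asymp\varrho^j$ and $F_j(x,e)\asymp\varrho^j|e|^q$, with uniform constants. This proves the continuity of $\varrho$ and, with \eqref{series}, the criterion for convergence.

Let $\mathcal T\phi(x,e)=\E_x\phi(X_\tau,J_\tau e)$ and $\underline\phi=\liminf\varrho^{-j}F_j$. By Fatou's lemma $\mathcal T\underline\phi\le\varrho\underline\phi$. The decreasing limit $\phi_q=\lim\varrho^{-j}\mathcal T^j\underline\phi$ has all the stated properties.

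The claims on $\kappa$ follow from the continuity and log-convexity of $\varrho$. For \eqref{Jmom}, use
\[
\|J_k\|^q\le\sum_{j\le k}(\|J_{\tau_j}\|\xi_j)^q\,\mathbf 1_{\tau_{j+1}>k}.
\]
For $q=\kappa$ each term has mean at most $w(x)$. For $q=\kappa/4$, Cauchy--Schwarz bounds the mean by $w(x)\varrho(\kappa/2)^{j/2}\min(1,C^je^{-k})^{1/2}$, and these bounds sum to $w(x)e^{-ck}$. \bx

\subsection{Growth of a small displacement}

Assume $0<\kappa(\psi_0)<2$ and $X_0\in K$. Let $e_t$ be either $V'_t-V_t$ or $\eta S_t$, with an arbitrary initial value. In the second case $\eta$ is any small number. Put
\[
\bar e=e/(1\vee|e|),\qquad y_j=\eta+|\bar e_{\tau_j}|,\qquad \Phi^q_j=\phi_q(X_{\tau_j},\bar e_{\tau_j}).
\]
Fix $\zeta\in(0,\beta)$ with $\kappa\pm\zeta\in[\beta,2]$ on $\Psi$. For a small constant $c_0$, the quantities
\[
F_j^\pm=\Phi^\kappa_j+\eta^\kappa\pm c_0\big(\Phi_j^{\kappa+\zeta}-\eta^\zeta\Phi_j^{\kappa-\zeta}\big)
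\]
satisfy $F^\pm_j\asymp y_j^\kappa$. Bounds stated for $j=0$ apply to every cycle by the Markov property.

\begin{lemma}\label{lem:drift}
We have $\sup_{t\le\tau}|\bar e_t|\le\xi y_0$ and
\begin{equation}\label{step}
|\E\Phi_1^q-\varrho(q)\Phi_0^q|\le Cy_0^q(y_0+\eta/y_0)^\beta .
\end{equation}
There is $\delta_0>0$ such that, if $\eta/\delta_0\le y_0\le\delta_0$,
\begin{equation}\label{drift}
\pm(\E F_1^\pm-F_0^\pm)\ge c(y_0^2+\eta^\kappa),\qquad\E\Phi_1^{\kappa-\zeta}\le(1-c)\Phi_0^{\kappa-\zeta}.
\end{equation}
If $y_0\le\eta/\delta_0$, then $\E F_1^-\le C\eta^\kappa$.
\end{lemma}

\pf The first bound follows from $\frac d{dt}|e|\le\mu|e|+\eta w(X)$. While $|e|\le1$ we have $|\dot e-f'(V)e|\le w(X)(\eta+|e|^2)$. Variation of constants gives $|\bar e_\tau-J_\tau\bar e_0|\le\xi^3(\eta+y_0^2)$ when $\xi y_0\le1$. When $\xi y_0>1$, the left side is at most $1+\xi y_0\le2\xi^2y_0^2$. Now \eqref{step} follows from \eqref{eigen}. It implies, for $y_0\ge2\eta$,
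\[
\pm(\E F_1^\pm-F_0^\pm)\ge y_0^\kappa\Big(c\,y_0^\zeta+c\,(\eta/y_0)^\zeta-C(y_0+\eta/y_0)^\beta\Big).
\]
Since $\zeta<\beta$, this gives the first part of \eqref{drift} for small $\delta_0$. The other claims follow directly from \eqref{step}. \bx

Fix $C_0$ such that $F^+_j>C_0\eta^\kappa$ implies $y_j\ge\eta/\delta_0$.

\begin{lemma}\label{lem:escape}
(a) For every $M$ there are $N$ and $c$ such that, if $|e_0|\le M\eta$, then with probability at least $c$ we have $|e_{\tau_j}|>M\eta$ for some $j\le N$.

(b) For every $S_0$ and all large $R$, with probability at least $cR^{-\kappa}$ we have $|S_{\tau_j}|\ge R$ for some $\tau_j\le C\log R$.
\end{lemma}

\pf (a) As $(\psi,\eta)\to(\psi_0,0)$, the process $e/\eta$ converges to $S$, locally uniformly in the input and the initial values. By the support argument, it suffices to find, for $\psi_0$ and given $(\theta,X_0,S_0)$, an input leading to $X=0$ and $|S|>M$ at an integer time.

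Suppose first that two inputs, possibly of different durations, lead to the same $v$ with different values of $S$. Continue both by the same path to $X=0$. The difference $z$ of the two values of $S$ is still non-zero. Since $\varrho(\kappa+\zeta)>1$, there are paths from $0$ to $K$ along which $|Jz|$ is arbitrarily large. Following such a path makes one of the two values arbitrarily large. A final move to $X=0$, of duration between 1 and 2, makes the total time an integer and keeps $|S|$ large.

Otherwise $S_t=\Gamma(V_t)$ along all inputs, for some function $\Gamma$ on $\R^m$. Moving along straight lines from $V_0$ shows that $\Gamma$ is smooth. Differentiation gives $\Gamma'a=f'\Gamma+\partial_\theta a$ for all $(v,u)$. The coefficient of $u$ gives $\Gamma'h=\partial_\theta h$, so $\Gamma$ is affine. This contradicts (C5).

(b) Take $e=\eta S$ with $\eta=\delta_0/(2R)$, so that $y_j>\delta_0$ implies $|S_{\tau_j}|\ge R$. By (a) we may assume $F_0^+\ge2C_0\eta^\kappa$. Let $\iota$ be the first $j$ with $F_j^+\le C_0\eta^\kappa$ or $y_j>\delta_0$. The second part of \eqref{drift} gives $\PP(\iota>j)\le C\eta^{-2}(1-c)^j$. The first part gives
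\[
2C_0\eta^\kappa\le\E F^+_{\iota\wedge j}\le C_0\eta^\kappa+C\,\PP(\iota\le j,\ y_\iota>\delta_0)+C\,\PP(\iota>j).
\]
Take $j$ a large multiple of $\log R$, and bound $\tau_j$ by Lemma~\ref{lem:erg}(c). \bx

\subsection{Perturbed products}

Let $L$ be a large integer. We write $\ell$ for any fixed power of $L$. Let $\Omega_L=\{\sup_{t\le4L}|X_t|\le L^2\}$. On $\Omega_L$, the time-one maps of $\dot v=a(v,U_t;\psi)$ have first and second derivatives in $(v,\psi)$ bounded by $\ell$ on $\{|v|\le2L^2\}$. This follows from (C2), \eqref{down} and variation of constants. For $\gamma_L>0$ and integers $i\le j\le4L$, define
\[
\bar J_{i,j}=\sum_{r\ge0}\gamma_L^r\sum_{i\le k_1<\dots<k_r<j}\|J_{k_r+1,j}\|\cdots\|J_{k_1+1,k_2}\|\,\|J_{i,k_1}\|,
\]
where the term $r=0$ is $\|J_{i,j}\|$.

\begin{lemma}\label{lem:bar}
If $\|D_k-J_{k,k+1}\|\le\vartheta\gamma_L$ for $i\le k<j$, with $\vartheta\le1$, then
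\begin{equation}\label{pert}
\|D_{j-1}\cdots D_i\|\le\bar J_{i,j},\qquad\|D_{j-1}\cdots D_i-J_{i,j}\|\le\vartheta\bar J_{i,j}.
\end{equation}
For $\gamma_L=L^{-C}$ with $C$ large, and every $x$,
\[
\E_x[\bar J_{i,j}^{\kappa};\Omega_L]\le\ell,\qquad\E_x[\bar J_{i,j}^{\kappa/4};\Omega_L]\le\ell e^{-c(j-i)}.
\]
\end{lemma}

\pf Expanding the product gives \eqref{pert}. By \eqref{Jmom} and the Markov property, a product with $r+1$ factors has moments on $\Omega_L$ at most $\ell^{r+1}$ and $\ell^{r+1}e^{-c(j-i)}$, respectively. There are at most $(4L)^r$ such products. Sum them using subadditivity for exponents up to 1 and Minkowski's inequality otherwise. \bx

\section{Supplementary material: proofs of the main results}

\subsection{Proof of Proposition~\ref{prop:cont}}

Take $e=V'-V$.

\emph{The divergence.} Let $G_j=F_j^-\wedge c_1$, where $c_1$ is so small that $F_j^-<c_1$ implies $y_j\le\delta_0$. By Lemma~\ref{lem:drift}, from every state,
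\[
\E G_1\le G_0+C\eta^\kappa-cy_0^2\mathbf 1_{G_0<c_1}.
\]
In particular $G_j-Cj\eta^\kappa$ is a supermartingale. By Lemma~\ref{lem:sync} there is $N$ such that, from every state, $G_j\le c_1/2$ for some $j\le N$ with probability at least $c$. When $G_0=c_1$ we apply optional stopping at this index. In both cases
\[
\E G_N\le G_0+C\eta^\kappa-cy_0^2 .
\]
Apply this at each cycle and sum, starting from $e_0=0$. Since $\E G_j\le C\eta^\kappa$ for $j\le N$, we get $\sum_{j\le T}\E y_j^2\le CT\eta^\kappa$.

Now $|g(V')-g(V)|\le w(|V|+|V'|)|\bar e|$. By \eqref{down}, $V'$ on a cycle is bounded in terms of $X$ on that cycle and the preceding one. By Lemma~\ref{lem:drift}, the contribution of cycle $j\ge1$ to $Q$ therefore has mean at most $C\E y_{j-1}^2$, and that of cycle 0 at most $C\eta^2$. As $\tau_j\ge j$, we obtain $\KL=\frac12\E Q_T\le CT\eta^\kappa$.

If the series converges for $q=2$, then $\varrho(2)\le1-c$ on $\Psi$. The proof of \eqref{step} is unchanged, and the same argument applies with $\Phi^2_j+\eta^2$ in place of $F_j^-$.

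\emph{The affinity.} Let $I_T$ be the stochastic integral in \eqref{Z}. Then
\[
Z_T^{1/2}=\big(e^{3I_T/4-9Q_T/32}\big)^{2/3}e^{-Q_T/16},
\]
and H\"older's inequality gives $\Aff\le(\E e^{-3Q_T/16})^{1/3}$.

Now let $G_j=F_j^+\vee C_0\eta^\kappa$, and let $\iota$ be the first $j$ with $y_j>\delta_0$. By \eqref{drift}, $G_{j\wedge\iota}$ is a submartingale. For a fixed large $N$ and $y_0\le\delta_0$, we have $\E G_{N\wedge\iota}\ge G_0+c\eta^\kappa$. If $F_0^+>C_0\eta^\kappa$, this follows from \eqref{drift}. Otherwise $G_0$ has its least possible value, and by Lemma~\ref{lem:escape}(a) it doubles within $N$ steps with probability at least $c$. Since $G$ is bounded, from every state,
\[
\E G_N\ge G_0+c\eta^\kappa-C\,\PP(\iota<N).
\]

Let $\Theta=1-\exp(-3Q_{\tau_N}/16)$. At time $\tau_\iota$ we have $X\in K$ and $|e|\ge\delta_0/2$. With probability at least $c$, $X$ then stays bounded for one time unit, and $|e|\ge\delta_0/4$ for a time $c$. By (C1), $\E\Theta\ge c\,\PP(\iota<N)$. For a small constant $c_2$ with $c_2G\le1/2$, it follows that
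\[
\E[(1-\Theta)(1-c_2G_N)]\le1-c_2\E G_N-\tfrac12\E\Theta\le(1-c\eta^\kappa)(1-c_2G_0).
\]
Iteration gives $\E\exp(-3Q_{\tau_{Nj}}/16)\le2e^{-cj\eta^\kappa}$. For $j=\lfloor cT\rfloor$ with $c$ small, $\PP(\tau_{Nj}>T)\le Ce^{-T/2}$. This proves \eqref{info}. \bx

The affinity is symmetric and at least $e^{-\KL/2}$. Letting $T\to\infty$ in \eqref{info} therefore gives $\eta^{\kappa(\psi)}\asymp\eta^{\kappa(\psi')}$. Consequently
\begin{equation}\label{kcont}
\Delta^{\kappa(\psi')}\asymp\Delta^{\kappa(\psi)}\qquad\text{when }|\psi'-\psi|\le\Delta<1 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:tv}}

We use the following fact. Suppose probability densities $Z_\delta$ satisfy $\E(-\log Z_\delta)=O(\delta^2)$, and $(Z_\delta-1)/\delta$ converges in probability. Then it converges in $L^1$. Indeed, $(\sqrt{Z_\delta}-1)/\delta$ is bounded in $L^2$ and $\sqrt{Z_\delta}+1$ converges in $L^2$, so their product is uniformly integrable.

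\emph{Step 1: two scores for the initial value.} Start at $x=(v,u)$, and let the sampling grid have an arbitrary offset. Put $Y_t=\int_0^tJ_r^\top g'(V_r)^\top dB_r$. Formula \eqref{Z} also holds for a change of $v$. Hence every bounded function $F$ of $(U_r)_{r\le t}$ satisfies
\begin{equation}\label{scoreY}
\nabla_v\E_xF=\E_x[FY_t].
\end{equation}

Next choose a $C^1$ function $\varphi\ge0$ on $[0,1]$ that vanishes at 0, at 1 and at the grid points, with $\int\varphi=1$, $\varphi\le C$ and $|\dot\varphi|\le C/\Delta$. Let $\bar\varphi_t=\int_t^1\varphi$. For a unit vector $e$ and $|\delta|\le1$, define
\[
\dot z=\Big(\int_0^1f'(V+r\bar\varphi z)\,dr\Big)z,\quad z_0=\delta e,\qquad\tilde V=V+\bar\varphi z,\qquad\tilde U=U-\varphi h^+z .
\]
Then $|z|\le C|\delta|$ and $d\tilde V=a(\tilde X)\,dt$. The process $\tilde X$ starts at $(v+\delta e,u)$ and ends at $X_1$, and $\tilde U=U$ on the grid. It solves \eqref{model} with $B$ replaced by $B+\int\omega\,dt$, where $|\omega|\le|\delta|w(\tilde X)/\Delta$ and $\omega/\delta$ has a limit that is linear in $e$. Since \eqref{model} does not explode, Girsanov's theorem applies. We obtain an $\F_1$-measurable vector $\Xi$, with $\E_x|\Xi|^4\le w(x)\Delta^{-4}$, such that
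\begin{equation}\label{scoreXi}
\nabla_v\E_xF=\E_x[F\,\Xi]
\end{equation}
for every bounded function $F$ of the grid values of $U$ and of $(X_t)_{t\ge1}$.

\emph{Step 2: switching between the scores.} Let $L=\lceil C\log(1/\Delta)\rceil$ with $C$ large. For $\tilde v\in\R^m$, let $\tilde J$ be the Jacobian of the solution driven by $U$ that starts from $\tilde v$ at time 1. Define the random open set
\[
\mathcal B=\Big\{\tilde v:\ \sup_{1\le t\le L}\|\tilde J_{1,t}\|>1/\Delta\ \text{ or }\ \|\tilde J_{1,L}\|>\Delta\Big\}.
\]
Mollify the indicator of $\{\mathrm{dist}(\cdot,\mathcal B)>\Delta\}$ at scale $\Delta$. The result $\chi$ vanishes on $\mathcal B$, equals 1 at distance more than $2\Delta$ from $\mathcal B$, and satisfies $|\nabla\chi|\le C/\Delta$. Below it is evaluated at $V_1$.

Suppose that $|X|\le L^2$ on $[1,L]$, that $\max_{j\le L}\bar J_{1,j}\le1/(\Delta\ell)$ for a large power $\ell$, and that $\bar J_{1,L}\le\Delta$. By \eqref{pert} and induction, every solution starting within $3\Delta$ of $V_1$ is within $3\Delta\bar J_{1,j}$ of $V_j$ at time $j$, and $\|\tilde J_{1,j}\|\le\bar J_{1,j}$. So no such starting point lies in $\mathcal B$. Lemmas~\ref{lem:erg} and~\ref{lem:bar} give
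\begin{equation}\label{bad}
\PP_x\big(\mathrm{dist}(V_1,\mathcal B)\le2\Delta\mid\F_1\big)\le\ell\,\Delta^\kappa W(X_1).
\end{equation}

Let $F$ be a bounded function of finitely many observations. Differentiate $\E_x[F(1-\chi)]$ by \eqref{scoreXi}. Differentiate $\E_x[F\chi]$ as in \eqref{scoreY}, with an extra term from the dependence of $\chi$ on $v$. A superscript $(k)$ will denote a quantity for the process restarted at time $k$. For large $t$ we have $Y_t=Y_L+J_L^\top Y^{(L)}_{t-L}$. Conditionally on $\F_L$, \eqref{scoreY} and \eqref{scoreXi} allow us to replace $Y^{(L)}_{t-L}$ by $\Xi^{(L)}$. Hence
\begin{equation}\label{scoreH}
\nabla_v\E_xF=\E_x[F\mathcal H],\qquad\mathcal H=\chi Y_L+\chi J_L^\top\Xi^{(L)}+J_1^\top\nabla\chi+(1-\chi)\Xi .
\end{equation}
The vector $\mathcal H$ is $\F_{L+1}$-measurable, and the choice $F=1$ shows that it is centred.

On $\{\chi>0\}$ we have $\|J_t\|\le C/\Delta$ for $t\le L$. Therefore
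\[
\E_x|\chi Y_L|^2\le C\Delta^{\kappa-2}\,\E_x\int_0^L\|J_t\|^\kappa w(X_t)\,dt\le L\Delta^{\kappa-2}w(x),
\]
by summing over at most $L$ cycles. On the same event $\|J_L\|\le C\Delta$, so the second term of $\mathcal H$ has second moment at most $w(x)$. The last two terms vanish outside the event in \eqref{bad}. Altogether,
\begin{equation}\label{Hmom}
\E_x|\mathcal H|^2\le\ell\,\Delta^{\kappa-2}W(x)^2 .
\end{equation}

\emph{Step 3: the score for $\psi$.} Let $F$ be the indicator of an event of the observations, and $N=\lceil T\rceil$. By \eqref{Z}, $\partial_\theta\E F=\E[F\Sigma_N]$. Decompose
\[
S_t=\int_{\lfloor t\rfloor}^tJ_{r,t}\,\partial_\theta a(X_r)\,dr+\sum_{1\le k\le t}J_{k,t}s_k,\qquad\Sigma_N=\Sigma^0+\sum_{1\le k<N}s_k^\top Y^{(k)}_{N-k},
\]
where $\E|\Sigma^0|^2\le CT$. Conditionally on $\F_k$, \eqref{scoreY} and \eqref{scoreH} allow us to replace $Y^{(k)}_{N-k}$ by $\mathcal H^{(k)}$. The term $s_k^\top\mathcal H^{(k)}$ is centred given $\F_k$ and is $\F_{k+L+1}$-measurable. Terms more than $L$ apart are thus orthogonal. By \eqref{Hmom} and Lemma~\ref{lem:erg}(b),
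\[
|\partial_\theta\E F|^2\le\E\Big(\Sigma^0+\sum_ks_k^\top\mathcal H^{(k)}\Big)^2\le\ell\,T\Delta^{\kappa-2}.
\]
Integrate along the segment from $\psi$ to $\psi'$, using \eqref{kcont}. \bx

\subsection{Proof of Proposition~\ref{prop:block}}

Let
\[
L=\lceil C_1\log(1/\eta)\rceil,\qquad N_0=\lceil C_2\log L\rceil,\qquad R=\Delta^{-1}L^{-M}.
\]
The large constants $C_1,C_2,M$ are chosen in this order, and then $\eta$ is taken small. The powers $\ell$ do not depend on $M$. Since $\eta\le\Delta\le\eta^{1/k_1}$, we have $R\le1/\eta$, and both $R$ and $1/\Delta$ exceed every fixed power of $L$.

Call $(V_{t_0},U)$ \emph{typical} on $[t_0,N]\subset[0,4L]$ if the following hold on that interval:
\begin{itemize}
\item $|V_{t_0}|\le L$ and $|U|\le L$;
\item $|U_t-U_r|\le\ell\sqrt\Delta$ whenever $|t-r|\le\Delta$;
\item between any two grid points, the trapezoidal rule computes $\int U\,dt$ with error at most $\ell\Delta$.
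\end{itemize}
The Brownian part of the last error is Gaussian with variance at most $4L\Delta^2$. The drift part is at most $\ell\Delta$ when the first condition holds. By Lemma~\ref{lem:erg}(b) and a union bound, a path started at $x$ is atypical with probability at most $\eta^{10}W(x)$, under either parameter. By \eqref{down}, typical paths satisfy $|X|\le L^2$.

\emph{Step 1: good paths.} Call a path with parameter $\psi$ \emph{good} if it is typical on $[0,4L]$ and the following hold, where $N_0\le i\le j\le4L$:
\begin{itemize}
\item[(i)] $|U-u_*|\le\delta_*/2$ on $[1,N_0]$;
\item[(ii)] $\bar J_{N_0,j}\le\ell_1$ and $\bar J_{i,j}\le\sqrt R$ for $j\le2L$;
\item[(iii)] $\bar J_{i,j}\le R$ always, and $\bar J_{i,j}\le\eta$ for $j-i\ge L/2$;
\item[(iv)] $|\Sigma_N|\ge cR/\ell_2$ for some integer $N\in[2L,4L]$.
\end{itemize}
Here $\ell_1,\ell_2$ are powers of $L$ that do not depend on $C_2$ or $M$.

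Under the stationary law, (i) has probability at least $c^{N_0}\ge1/\ell$ and implies $X_{N_0}\in K$, by Lemma~\ref{lem:sync}. Condition on $\F_{N_0}$ and (i). For $\ell_1$ large, (ii) and $X_{2L}\in K$ hold together with probability at least $1/2$, by Lemmas~\ref{lem:erg} and~\ref{lem:bar}. By Lemma~\ref{lem:escape}(b), with further probability at least $c(R/\ell_2)^{-\kappa}$, there is a first integer $k\in[2L,3L]$ with $X_k\in K$ and $|S_k|\ge R/\ell_2$.

Given $\F_k$, the increment $\Sigma_{k+1}-\Sigma_k$ has second moment at least $c|S_k|^2$, by (C1), and fourth moment at most $C|S_k|^4$. By the Paley--Zygmund inequality, (iv) then holds with probability at least $c$, for $N=k$ or $k+1$. Outside atypical paths, (iii) fails with probability at most $\ell R^{-\kappa}$ given $\F_{N_0}$, by Lemma~\ref{lem:bar}. For $\ell_2$ large, it follows that good paths have probability at least $R^{-\kappa}/\ell$.

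Losing another factor $CL$, we fix $N$ and the sign of $\Sigma_N$ in (iv), and keep a compact set of such good paths. Let $E$ be the event that the observations in $[1,N]$ coincide with those of some path in this set. Then
\begin{equation}\label{pi}
\pi\ge R^{-\kappa}/\ell .
\end{equation}

\emph{Step 2: other paths with the same observations.} Let $X$ be one of the chosen good paths. Let $(V_0^*,U^*)$ be typical on $[0,N]$, with $U^*=U$ at the grid points in $[1,N]$. On $[2,N]$ we have $|U^*-U|\le\ell\sqrt\Delta$ and $|\int_r^t(U^*-U)|\le\ell\Delta$. Let $V^*$ and $V^*+e$ be the solutions driven by $U^*$ from $V_0^*$, with parameters $\psi$ and $\psi'$. Put $z=V^*-V$. By Lemma~\ref{lem:sync} and (C2),
\[
|z_{N_0}|\le Ce^{-cN_0}+\ell\sqrt\Delta,\qquad |e_t|+\eta|S_t|\le\eta\ell\quad(t\le N_0).
\]
Subtracting $h\int(U^*-U)$ from a solution driven by $U^*$ gives a solution driven by $U$, with an extra forcing of size $\ell\Delta$. The two time-one maps therefore differ by at most $\ell\Delta$. Taylor's formula gives, for $N_0\le k<N$,
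\begin{equation}\label{rec}
z_{k+1}=D_kz_k+O(\ell\Delta),\qquad e_{k+1}=D'_ke_k+\eta s'_{k+1}.
\end{equation}
The matrices $D_k$, $D'_k$ and $J^*_{k,k+1}$ are within
\[
\vartheta_k=\ell_0\big(|z_k|+|e_k|+\sqrt\Delta\big)
\]
of $J_{k,k+1}$, and $|s'_{k+1}-s_{k+1}|\le\vartheta_k$. The power $\ell_0$ does not depend on $C_2$.

If $\vartheta_k\le\gamma_L$ for $N_0\le k<j$, then \eqref{pert} and \eqref{rec} give
\[
|z_j|\le\bar J_{N_0,j}|z_{N_0}|+\ell\Delta\max_i\bar J_{i,j},\qquad|e_j|\le\ell\eta\max_i\bar J_{i,j}.
\]
Choose $C_2$ so that $\ell_0\ell_1|z_{N_0}|\le\gamma_L/2$. Since $\eta R\le\Delta R=L^{-M}$, conditions (ii) and (iii) give $\vartheta_j\le\gamma_L$ for large $M$. By induction, these bounds hold up to time $N$. By (iii), moreover, $\vartheta_j\le\ell L^{-M}$ for $j\ge L$.

For $j\ge2L$, the terms entering $e_j$ and $\eta S_j$ up to time $L$ contribute at most $\ell\eta^2$, by (iii). We compare the later terms using the second inequality in \eqref{pert}. This yields
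\begin{align}
|e_j|+\eta|S_j|&\le\ell\eta\sqrt R&&(j\le2L),\label{b1}\\
|e_j-\eta S_j|&\le\ell L^{-M}\eta R&&(2L\le j\le N),\label{b2}\\
\|J^*_{i,j}-J_{i,j}\|&\le\ell L^{-M}R&&(L\le i\le j\le N).\label{b3}
\end{align}
Through the differential equations, \eqref{b1} and \eqref{b2} extend to non-integer times and to the time derivatives.

The integrands $g(V^*+e)-g(V^*)$ and $\eta g'(V)S$ are $C^1$, so their stochastic integrals can be computed pathwise by integration by parts. On $[0,2L]$ both integrands have $C^1$ norm at most $\ell\eta\sqrt R$. On $[2L,N]$ they have $C^1$ norm at most $\ell\eta R$, and differ by at most $\ell L^{-M}\eta R$ in that norm. The integrators are $B$ and $B^*=U^*-U^*_0-\int(g(V^*)+A(U^*))\,dt$. Both are bounded by $\ell$, and their increments on $[2L,N]$ differ by at most $\ell L^{-M}$. The quadratic term in \eqref{Z} is at most $\ell\eta^2R^2$. Hence the likelihood ratio $Z_N^*$ of the starred path satisfies
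\[
|\log Z^*_N-\eta\Sigma_N|\le\ell L^{-M}\eta R .
\]
Take $M$ large and use (iv). On all typical paths in $E$, the log-likelihood ratio has the same sign, and its modulus is at least some $\delta_1=\eta R/\ell\le1$.

\emph{Step 3: the probability of $E$.} Let $\bar\pi$ be the probability of $E$ for parameter $\psi$ and initial law $\nu_{\psi'}$. Step 2 gives
\begin{equation}\label{gap}
|\pi'-\bar\pi|\ge\delta_1\bar\pi/2-C\eta^{10}.
\end{equation}
It remains to compare $\bar\pi$ with $\pi$. On a good path, integration by parts gives $|\Sigma_N|\le\ell\max_{j\le N}(1+|S_j|)$. So (ii)--(iv) force $\|J_{i,j}\|\ge R/\ell$ for some $L\le i\le j\le N$. By \eqref{b3}, the same holds for $J^*$ when $M$ is large. The proof of \eqref{b3} does not need $e$, and uses the starred path only from time 1 on.

Let $\phi(x)$ be the probability of $E$ under $\psi$ when $X_1=x$. By \eqref{Jmom} and the bound for atypical paths, $\|\phi\|_W\le\ell R^{-\kappa}$. Lemma~\ref{lem:erg}(d) gives $|\bar\pi-\pi|\le\ell\eta R^{-\kappa}$. By \eqref{pi}, both this bound and $\eta^{10}$ are negligible compared with $\delta_1\pi\ge\eta R^{1-\kappa}/\ell$. Thus \eqref{gap} gives $|\pi'-\pi|\ge\delta_1\pi/4$, and
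\[
(\sqrt{\pi'}-\sqrt\pi)^2\ge c\,\delta_1^2\pi\ge\eta^2R^{2-\kappa}/\ell .
\]
Since $R=\Delta^{-1}L^{-M}$, this is the assertion. \bx

\subsection{Proof of Theorem~\ref{th:cont}}

(a) Write $Z(z)$ for the likelihood ratio at $\psi'=\psi+zT^{-1/\kappa}\in\Psi$. Then
\[
T^{1/\kappa}|\hat\psi-\psi|\le\int|z|Z(z)^{1/2}dz\Big/\int Z(z)^{1/2}dz .
\]
By \eqref{info}, the numerator has mean at most $C\int|z|e^{-c|z|^\kappa}dz\le C$. The admissible $z$ with $|z|\le1$ form a set of volume at least $c$. On this set $\E(\log Z)_-\le\KL+1\le C$. By Jensen's inequality, the reciprocal of the denominator is tight.

(b) For $|\psi'-\psi|=2\eta_T$ and $c$ small, \eqref{info} and Pinsker's inequality give $d_{TV}\le1/2$. The events $\{|\tilde\psi-\psi|<\eta_T\}$ and $\{|\tilde\psi-\psi'|<\eta_T\}$ are disjoint. So the two error probabilities sum to at least $1/2$.

(c) Local asymptotic normality in direction $\theta$, with normalization $\delta_T$ and information $I>0$, would imply $\Aff(\PP^T_\psi,\PP^T_{\psi+z\delta_T\theta})\to e^{-Iz^2/8}$ for every $z$. The second bound in \eqref{info} forces $T\delta_T^\kappa$ to stay bounded. The first then gives $Iz^2\le C|z|^\kappa$ for all $z$, which is impossible. \bx

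\subsection{Proof of Theorem~\ref{th:disc}}

(a) Let $\eta\ge(\log T)^{C_3}/r_n$. Then $\eta\ge T^{-1/\kappa}$, so $\Delta\le\eta^{\kappa/k_0}$. Subsample with step $\Delta'=\Delta\lceil\eta/\Delta\rceil\asymp\eta\vee\Delta$. Proposition~\ref{prop:block} applies to $\Delta'$, with $k_1$ depending only on $k_0$ and $\kappa(\psi_0)$.

Fix a large $C_4$. Evaluate the event of that proposition on $cT/\log T$ blocks that start on the grid and are each preceded by a gap of length $C\log T$. By Lemma~\ref{lem:erg}(b), under either parameter the indicators are within $T^{-2C_4}$ in total variation of independent Bernoulli variables with the stationary probabilities. Passing to a statistic can only increase the affinity. Hence
\[
\Aff\big(\PP^{n,\Delta}_\psi,\PP^{n,\Delta}_{\psi'}\big)\le\exp\Big(-\frac{T\eta^2(\eta\vee\Delta)^{\kappa-2}}{(\log T)^C}\Big)+CT^{-C_4}.
\]
Now $T\eta^2(\eta\vee\Delta)^{\kappa-2}=\min(T\eta^\kappa,T\eta^2\Delta^{\kappa-2})\ge(\log T)^{C_3\kappa}$. For large $C_3$, the affinity is therefore at most $CT^{-C_4}$.

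Sampling decreases $\KL$, so the bound on the denominator in the proof of Theorem~\ref{th:cont}(a) remains valid. The half-power posterior thus gives mass $O_P(T^{d/\kappa-C_4})$ to the parameters at distance more than $(\log T)^{C_3}/r_n$ from $\psi$, uniformly in $\psi$. For large $C_4$ this is $o_P(1/r_n)$, which proves (a).

(b) Let $|\psi'-\psi|=2\eta_n$. If $T\Delta^\kappa\le1$, then $r_n=T^{1/\kappa}$, and \eqref{info} gives $d_{TV}\le1/2$. Otherwise $1/r_n=T^{-1/2}\Delta^{1-\kappa/2}\le\Delta$ and $\log(1/\Delta)\le C\log T$. Proposition~\ref{prop:tv} then gives $d_{TV}\le1/2$ when the exponent in $\eta_n$ is large enough. Conclude as for Theorem~\ref{th:cont}(b). \bx

\subsection{Proof of Proposition~\ref{prop:ex}}

\emph{The conditions.} We treat both examples together. After dividing $U$ by $\sigma$, (C1) is clear and (C2) holds with $H=|x|^2$. For (C3), give all neurons the same large constant input. A single neuron then has a unique equilibrium, with $|v_*|>1$. The network is cooperative, so comparison with spatially constant solutions gives global attraction. The matrix $f'$ is negative definite at the equilibrium.

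For (C5), write $\partial_\theta a=\theta_1a+\theta_2\mathbf 1$, where $(\theta_1,\theta_2)$ is an invertible linear function of $\theta$. The coefficient of $u$ forces $P=\theta_1I$, and then $f'(v)(\theta_1v+z)=-\theta_2\mathbf 1$. The cubic terms give $\theta_1=0$ and the quadratic terms give $z=0$. Hence $\theta_2=0$.

For (C4), the span of the matrices $G[v]$ contains all products $\prod_ie^{t_if'(v_i)}$ with $t_i\ge0$ and $\sum t_i=1$. By analyticity the signs of the $t_i$ are unrestricted. So the span contains $e^{f'(0)}\mathfrak A$, where $\mathfrak A$ is the algebra spanned by the products with $\sum t_i=0$. This algebra contains $f'(v)-f'(0)$, and thus all diagonal matrices. It is stable under commutators with $f'(0)$, so it contains the matrix units of all edges. Since the graph is connected, $\mathfrak A$ is the full matrix algebra.

\emph{Positivity of $\kappa$.} For one neuron, let $m_i$ be the stationary moments of $V$, so that $\lambda=10(1-3m_2)$. Stationarity of $V$ and $U$ gives $m_3+m_1/2=-0.8$. Stationarity of $V^2$ gives $\E[UV]=m_2-m_4$. Stationarity of $U^2$ then gives
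\[
1.5(m_4-m_2)=\E[0.8U-U^2]+0.045\le0.205 .
\]
If $m_2\le1/3$, then $m_4\le0.47$ and
\[
|m_3+m_1/2|\le\sqrt{m_2m_4}+\sqrt{m_2}/2<0.69,
\]
a contradiction. Hence $\lambda<0$, also for the uncoupled network. Lemma~\ref{lem:lambda}, with $\delta$ included in the parameter, gives $\kappa>0$ in both examples.

\emph{The upper bound on $\kappa$.} For one neuron, $Y=\dot V$ satisfies
\[
dY=10\big[(0.9-3V^2)Y-(V^3+0.5V+0.8)\big]dt-3\,dB .
\]
Let $\tilde\PP$ be the law under which this drift is replaced by $-9Y-12.5V$. In the stationary law of this harmonic oscillator, $V$ and $Y$ are independent centred Gaussian variables with variances $0.04$ and $0.5$. By Girsanov's theorem, the divergence of $\tilde\PP$ from $\PP$ per unit time tends to
\[
\frac{100}{18}\Big(0.5\,\tilde\E(1.8-3V^2)^2+\tilde\E(V^3-0.75V+0.8)^2\Big)=\frac{100}{18}(1.4256+0.65626)<11.6 .
\]
Also $k^{-1}\tilde\E\log J_k\to10(1-0.12)=8.8$. The entropy inequality on $[0,k]$ gives, for large $k$,
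\[
\log\E J_k^q\ge q\,\tilde\E\log J_k-\KL(\tilde\PP\,|\,\PP)\ge k(8.8q-11.6).
\]
Thus $\kappa\le11.6/8.8<4/3$.

In the network the off-diagonal entries of $f'$ are non-negative, so $\|J_k\|\ge\exp\int_0^kf'_{11}(V_t)\,dt$. In the coordinates $(V,\dot V)$, the coupling changes the drift by $\delta$ times a linear function. Under $\tilde\PP$, let the first neuron follow the oscillator above and the others the uncoupled FHN dynamics. Both limits change by $O(\delta)$, so $\kappa<4/3$ for small $\delta$. \bx

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Arnold, L. (1984) A formula connecting sample and moment stability of linear stochastic systems. \emph{SIAM J. Appl. Math.}, 44.
\item Baxendale, P. H. and Stroock, D. W. (1988) Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields}, 80.
\item Dachian, S. and Kutoyants, Yu. A. (2003) On cusp estimation of ergodic diffusion process. \emph{J. Statist. Plann. Inference}, 117.
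\item Ditlevsen, S. and Samson, A. (2019) Hypoelliptic diffusions: filtering and inference from complete and partial observations. \emph{J. R. Statist. Soc. B}, 81. arXiv:1707.04235.
\item Fourni\'e, E., Lasry, J.-M., Lebuchoux, J., Lions, P.-L. and Touzi, N. (1999) Applications of Malliavin calculus to Monte Carlo methods in finance. \emph{Finance Stoch.}, 3.
\item Fukasawa, M. and Ogihara, T. (2024) Malliavin calculus techniques for local asymptotic mixed normality and their application to hypoelliptic diffusions. \emph{Bernoulli}, 30.
\item Gaudlitz, S. and G\"okalp, H. M. (2026) Parameter estimation in a fully coupled partially observed Ornstein--Uhlenbeck process. arXiv:2606.30443.
\item Gloter, A. and Gobet, E. (2008) LAMN property for hidden processes: the case of integrated diffusions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 44.
\item Gloter, A. and Yoshida, N. (2021) Adaptive estimation for degenerate diffusion processes. \emph{Electron. J. Statist.}, 15.
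\item Guillin, A. and Wang, F.-Y. (2012) Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality. \emph{J. Differential Equations}, 253.
\item Guivarc'h, Y. and Le Page, \'E. (2016) Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 52.
\item Hairer, M. (2010) \emph{Convergence of Markov Processes}. Lecture notes.
\item Iguchi, Y., Beskos, A. and Graham, M. M. (2025) Parameter estimation with increased precision for elliptic and hypo-elliptic diffusions. \emph{Bernoulli}, 31. arXiv:2211.16384.
\item Kesten, H. (1973) Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.}, 131.
\item Kutoyants, Yu. A. (2004) \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer.
\item Melnykova, A. (2020) Parametric inference for hypoelliptic ergodic diffusions with full observations. \emph{Stat. Inference Stoch. Process.}, 23.
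\item Pikovsky, A. S. and Grassberger, P. (1991) Symmetry breaking bifurcation for coupled chaotic attractors. \emph{J. Phys. A}, 24.
\item Samson, A. and Thieullen, M. (2012) A contrast estimator for completely or partially observed hypoelliptic diffusion. \emph{Stochastic Process. Appl.}, 122.
\item Straumann, D. and Mikosch, T. (2006) Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. \emph{Ann. Statist.}, 34.
\item Walker, S. and Hjort, N. L. (2001) On Bayesian consistency. \emph{J. R. Statist. Soc. B}, 63.
\item Wintenberger, O. (2013) Continuous invertibility and stable QML estimation of the EGARCH(1,1) model. \emph{Scand. J. Statist.}, 40.
\end{list}

\end{document}
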